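# Optimal deterministic covariance approximation for matroid bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-element exchanges approximate the covariance of a Gibbs distribution on matroid bases when their total activity is small. We determine what is possible without that assumption. For matroids on $n$ elements given by a rank oracle, the best worst-case spectral distortion of a deterministic algorithm with polynomially many queries is $n^4$, up to logarithmic factors. The upper bound holds at every temperature and is attained by a matrix that records only the energy at which each direction first appears. The lower bound is $\Omega(n^4/\log^{20}(nT))$ for $T$ queries, even if the costs take two values and the partition function is supplied. It rests on a matroid that the algorithm cannot distinguish from its dual, although a marked element belongs to only an $O(\log^5(nT)/n)$ fraction of its bases. Randomized algorithms achieve distortion $1+\varepsilon$ with polynomially many queries at every temperature. The lower bound concerns oracle access and does not apply to explicitly represented matroids.

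## 1 Introduction

Preconditioning by an approximate covariance requires control of every direction, including those of very small variance. Mantis Discovery [11] obtains such control for weighted matroid bases by a deterministic calculation. The covariance is compared with a Laplacian of single-element exchanges, and bases at larger exchange distance refine the comparison. These guarantees are strong when the total exchange activity is small, but they can deteriorate exponentially as it grows.

We ask how much of this loss is necessary. Is there a deterministic approximation whose quality is independent of the costs and the temperature? If so, how accurate can it be when the algorithm may examine polynomially many sets of its own choice?

The answers agree up to logarithmic factors. A weighted sum of projections, computed with $O(n^2)$ independence tests, always has distortion $O(n^4\log^4 n)$. Every deterministic algorithm with $T$ rank queries has worst-case distortion $\Omega(n^4/\log^{20}(nT))$. The exponent four is therefore optimal even with $2^{n^{o(1)}}$ queries, and bounded distortion requires $2^{\Omega(n^{1/5})}$ queries. The obstruction is specific to determinism: applying one random exchange to each of polynomially many samples gives small relative error at any temperature.

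The lower bound comes from a statement about one marginal. Under the uniform distribution on bases, an element that is neither a loop nor a coloop has probability between $1/n$ and $1-1/n$. We show that a deterministic algorithm with polynomially many queries cannot separate the two ends of this range, up to logarithmic factors.

**Relation to prior work.** The energy decomposition and the exchange graph are taken from [11]. Its Theorem 2.1 describes a fixed model as the temperature tends to zero. Its Theorem 3.1 bounds the distortion of the exchange Laplacian by $\prod_h(1+q_h)^3$, where the $q_h$ are the exchange activities. Our upper comparison is uniform in both the model and the temperature. Its main input is a weighted exchange lemma of Buchbinder, Feldman, and Garg [5].

The closest lower bound is due to Azar, Broder, and Frieze [3]. They show that deterministic counting of bases with $T=2^{o(n)}$ independence queries loses a factor $2^{\Omega(n/\log^2T)}$; see [2] for an upper bound. Through self-reducibility, this excludes only relative error of order $1/\log^2(nT)$ for marginals. We know of no earlier bound that excludes constant distortion for the covariance. For convex bodies, the classical deterministic obstruction is [4], and randomized oracle bounds for isotropic rounding appear in [10].

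Our first step deletes unqueried bases from small uniform matroids, in the spirit of [3], using the codes of Graham and Sloane [7]. Hiding a set of low rank is a familiar oracle technique [6], and truncated parallel connections are a known source of positive correlation in matroids; see [9]. The new step combines these devices to turn a small hidden bias into an almost maximal change in one marginal.

**Distortion and queries.** Let $M$ be a matroid on a set $E$ of size $n\ge2$. Given costs $c_e$ and $\tau>0$, put

$$w_e=e^{-c_e/\tau},\qquad p_\tau(B)=Z_\tau^{-1}\prod_{e\in B}w_e,\qquad C_\tau=\mathrm{Cov}_{p_\tau}(\mathbf 1_B),$$

where $B$ ranges over bases. The distortion of an approximation $\widehat C$ is

$$\kappa(\widehat C,C)=\inf\{\beta/\alpha:\ 0<\alpha\le\beta,\ \ \alpha\widehat C\preceq C\preceq\beta\widehat C\}, \tag{1}$$

with $\inf\varnothing=\infty$. This is the condition number left after preconditioning. Relative error at most $\varepsilon<1$ in the sense of [11] implies $\kappa\le(1+\varepsilon)/(1-\varepsilon)$.

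An algorithm receives the costs and the temperature and may ask for the rank of any set. Only queries are counted. An *exchange* of a basis $B$ is a pair $(e,f)$ with $e\in B$ and $f\notin B$ such that $B-e+f$ is a basis. Its *gain* is $w_f/w_e$, and it *crosses* $A\subseteq E$ if exactly one of $e,f$ lies in $A$. We write $\ell=\log_2(2n)$, so that $\sum_{i\le n}1/i\le\ell$. Standard matroid facts are from [12].

## 2 How much do the energy scales determine?

Fix a minimum-cost basis $B_0$. The gain of an exchange $h$ of $B_0$ is its *activity* $q_h\le1$. Following [11], let

$$V_t=\mathrm{span}\{\mathbf 1_B-\mathbf 1_{B_0}:\ c(B)-c(B_0)\le t\},$$

and define $V_{<t}$ with strict inequality. For each energy $\gamma\ge0$ at which the dimension increases, let $P_\gamma$ be the orthogonal projection onto $V_\gamma\cap V_{<\gamma}^\perp$. Set

$$S_\tau=\sum_\gamma e^{-\gamma/\tau}P_\gamma. \tag{2}$$

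This is the asymptotic covariance of [11, Theorem 2.1] with every coefficient block replaced by a projection.

For $x>0$, let $G_x$ be the graph on $E$ whose edges are the exchanges of $B_0$ with $q_h\ge x$. Let $\Pi_x$ be the orthogonal projection onto the vectors that are constant on its components. The space $V_t$ is spanned by the exchange vectors $\mathbf 1_f-\mathbf 1_e$ of $B_0$ with $c_f-c_e\le t$ [11, Section 3.1]. Hence

$$S_\tau=\int_0^1(I-\Pi_x)\,dx. \tag{3}$$

Finding $B_0$ greedily and testing its exchanges takes at most $n+n^2/4$ independence queries.

**Theorem 2.1.** *For every matroid on $n\ge2$ elements, all costs, and every $\tau>0$,*

$$\frac{1}{16\,n^3\ell^2}\,S_\tau\ \preceq\ C_\tau\ \preceq\ 3600\,n\,\ell^2\,S_\tau. \tag{4}$$

*In particular, $\kappa(S_\tau,C_\tau)=O(n^4\log^4n)$.*

Both powers of $n$ occur for spanning trees. Join the ends of a path of $n/2$ edges by $n/2$ parallel edges. Give one of these two groups weight $1$ and the other weight $\lambda<1$, and let $v$ indicate the lighter group. Then $v^\top S_\tau v=\lambda n/4$. As $\lambda\to0$, the variance $v^\top C_\tau v$ is asymptotic to $\lambda n^2/4$ if the parallel edges are lighter, and to $4\lambda/n^2$ otherwise. Section 3 shows that a discrepancy of almost this size can be hidden from any efficient deterministic algorithm.

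The proof transfers information from $B_0$ to all other bases. We use the following result [5, Lemma 2.4]. If $B^*$ has maximum weight and $B$ is any basis, there is a bijection $\pi:B\setminus B^*\to B^*\setminus B$ such that each $(e,\pi(e))$ is an exchange of $B$ with gain at least one.

For $A\subseteq E$, let $q(A)$ be the largest activity of an exchange of $B_0$ crossing $A$, or zero if there is none. Put $D_A(B)=|B\cap A|-|B_0\cap A|$.

**Lemma 2.2.** *Let $B$ be a basis.*

*(a) If $D_A(B)>0$, then $q(A)>0$, and $B$ has an exchange $(e,f)$ with $e\in A$, $f\notin A$, and gain at least $1/q(A)$.*

*(b) If $q(A)>0$, then $B$ has an exchange crossing $A$ with gain at least $q(A)$.*

*Proof.* Choose $q\in(0,1]$ with $q\ge q(A)$, and divide the weights in $A$ by $q$. No exchange of $B_0$ has new gain above one, so $B_0$ still has maximum weight. If $D_A(B)>0$, the bijection from $B$ to $B_0$ sends some $e\in A$ to some $f\notin A$, and $w_f\ge w_e/q$. This cannot hold for arbitrarily small $q$. Thus $q(A)>0$, and taking $q=q(A)$ proves (a).

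For (b), take $q=q(A)$ and an exchange of $B_0$ attaining it. After replacing $A$ by its complement if necessary, this exchange inserts an element of $A$. The resulting basis $B_1$ also has maximum weight for the modified weights. If $D_A(B)>0$, use (a) and $1/q\ge q$. Otherwise $|B\cap A|<|B_1\cap A|$. The bijection from $B$ to $B_1$ then sends some $e\notin A$ to some $f\in A$, and $w_f/q\ge w_e$. □

Part (a) bounds fluctuations from above.

**Lemma 2.3.** *For every $A\subseteq E$, we have $\mathbb E D_A^2\le150\,n|A|\,q(A)$.*

*Proof.* Put $\mu=n|A|q(A)$. Starting from a basis with $D_A=j\ge1$, apply Lemma 2.2(a) $j$ times. This produces a basis with $D_A=0$ and multiplies the weight by at least $q(A)^{-j}$. The initial basis is determined by the final one, the $j$ elements removed from $A$, and the $j$ elements inserted outside $A$. Therefore

$$\mathbb P(D_A=j)\le\binom{|A|}{j}\binom{n-|A|}{j}q(A)^j\le\frac{\mu^j}{(j!)^2}.$$

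Complementing $A$ gives the same bound for $\mathbb P(D_A=-j)$.

If $j>12\sqrt\mu$, then

$$\frac{j^2\mu^j}{(j!)^2}=\mu\,\frac{\mu^{j-1}}{((j-1)!)^2}\le\mu\,4^{-(j-1)}.$$

This is immediate for $j=1$. For $j\ge2$, use $j-1>6\sqrt\mu$ and $i!\ge(i/3)^i$. Summing gives $\mathbb ED_A^2\le144\mu+8\mu/3$. □

Part (b) bounds fluctuations from below.

**Lemma 2.4.** *If $0<x\le1$ and $e,f$ lie in one component of $G_x$, then, for every $v\in\mathbb R^E$,*

$$x\,(v_e-v_f)^2\le16\,n^2\ell\;v^\top C_\tau v.$$

*Proof.* Write $\sigma^2=v^\top C_\tau v$. Label the elements so that $v_1\le\dots\le v_n$, and assume $\Delta=v_f-v_e>0$.

For $i<j$, let $\Gamma_{ij}$ be the event that $(i,j)$ or $(j,i)$ is an exchange of $B$ with gain at least $x$. On this event, the map $B\mapsto B'=B\triangle\{i,j\}$ is injective and $p_\tau(B)\le p_\tau(B')/x$. If $Y(B)=v^\top(\mathbf 1_B-\mathbb E\mathbf 1_B)$, then $(v_j-v_i)^2\le2Y(B)^2+2Y(B')^2$. Hence

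$$\mathbb P(\Gamma_{ij})\,(v_j-v_i)^2\le2\sigma^2+2\sigma^2/x\le4\sigma^2/x. \tag{5}$$

Put $\delta=\Delta/(2n)$. Call a pair $i<j$ *short* if $v_j-v_i<(j-i)\delta$, and say that it *covers* each integer $s$ with $i\le s<j$. Suppose that every $s$ with $e\le s<f$ is covered by a short pair. A minimal covering family covers no integer three times, so its lengths $j-i$ sum to at most $2(n-1)$. This gives $\Delta<2(n-1)\delta$, a contradiction.

Choose $s$ with $e\le s<f$ that no short pair covers. The set $A=\{1,\dots,s\}$ separates $e$ from $f$, so $q(A)\ge x$. By Lemma 2.2(b), some event $\Gamma_{ij}$ with $i\le s<j$ always occurs. At most $t$ of these pairs have $j-i=t$. Thus (5) gives

$$1\le\sum_{i\le s<j}\frac{4\sigma^2}{x\delta^2(j-i)^2}\le\frac{4\sigma^2\ell}{x\delta^2}=\frac{16n^2\ell\,\sigma^2}{x\Delta^2}.\qquad\square$$

*Proof of Theorem 2.1.* Start from the empty graph on $E$ and insert the exchanges of $B_0$ in decreasing order of activity. Maintain one representative in each component. When two components merge, keep the representative of the larger, breaking ties arbitrarily. Let $\rho_x(e)$ represent the component of $e$ in $G_x$. By (3),

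$$v^\top S_\tau v=\int_0^1\|(I-\Pi_x)v\|^2dx\le\sum_{e\in E}\int_0^1(v_e-v_{\rho_x(e)})^2dx.$$

Each element starts as its own representative. Its representative changes at most $\log_2n$ times, because each change at least doubles its component. If $f$ becomes the representative of $e$ at activity $x'$, its contribution to the integral is at most $x'(v_e-v_f)^2$. Lemma 2.4 bounds this by $16n^2\ell\,v^\top C_\tau v$. Summing over elements and changes proves the first inequality in (4).

The second follows by applying Lemma 2.3 to level sets, one activity scale at a time. Appendix A carries out the summation. □

## 3 A lower bound for oracle algorithms

The matrix $S_\tau$ discards the number of bases at each energy. The next result shows that, in the worst case, further queries recover almost none of the resulting loss.

**Theorem 3.1.** *There is an absolute constant $\alpha_0>0$ with the following property. Let $n\ge2$, $T\ge1$, $\tau>0$, and $g\ge2\tau\ln n$. For every deterministic algorithm that makes at most $T$ rank queries on matroids with $n$ elements, there is such a matroid, with costs in $\{0,g\}$, on which its output $\widehat C$ satisfies*

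$$\kappa(\widehat C,C_\tau)\ge\alpha_0\,\frac{n^4}{\log^{20}(nT)}. \tag{6}$$

*This remains true if the algorithm is also given $Z_\tau$.*

Knowing $Z_\tau$ lets the algorithm evaluate the exact probability of every set it examines. As one application, the covariance conditional on exchange distance at most $j$, studied in [11, Section 3.1], uses $n^{O(j)}$ queries. Its worst-case distortion is therefore $\Omega(n^4/(j\log n)^{20})$.

The construction is summarized by the following proposition. We write $M^*$ for the dual matroid, whose bases are the complements of the bases of $M$.

**Proposition 3.2.** *Let $k\ge13$ and $1\le m\le2^k$ be integers. There are a matroid $M_0=M_0^*$ on a set $E_0$ with $|E_0|\le2^{14}k^4m$, an element $z\in E_0$ that is neither a loop nor a coloop, and positive integers $Z_{\rm in},Z_{\rm out}$ with*

$$W:=Z_{\rm out}/Z_{\rm in}\ge\frac{m}{16k},$$

*such that the following holds. For every family $\mathcal Q$ of at most $2^k$ subsets of $E_0-z$, there is a matroid $M$ on $E_0$ for which*

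1. *exactly $Z_{\rm in}$ bases contain $z$ and exactly $Z_{\rm out}$ bases avoid $z$;*
2. *the rank functions of $M$, $M^*$, and $M_0$ agree on $X$ and on $X+z$ for every $X\in\mathcal Q$.*

The ratio $W$ is close to the largest possible. Every basis avoiding $z$ has an exchange that inserts $z$, and each resulting basis arises at most $|E_0|-1$ times. Thus

$$W\le|E_0|-1. \tag{7}$$

We use the 2-sum $M_1\oplus_yM_2$ of matroids that share only an element $y$, which is neither a loop nor a coloop in either [12, Section 7.1]. Its bases are the sets $(B_1\cup B_2)-y$, where $B_i$ is a basis of $M_i$ and exactly one of $B_1,B_2$ contains $y$. For sets $X_i$ in the two ground sets that avoid $y$,

$$\mathrm{rk}(X_1\cup X_2)=\mathrm{rk}_1(X_1')+\mathrm{rk}_2(X_2+y)-1, \tag{8}$$

where $X_1'=X_1+y$ if $X_2$ spans $y$ in $M_2$, and $X_1'=X_1$ otherwise.

*Proof of Theorem 3.1.* Set

$$k=13+\lceil\log_2(nT)\rceil,\qquad m=\Big\lfloor\frac{n}{2^{16}k^4}\Big\rfloor.$$

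If $m=0$, then (6) follows from $\kappa\ge1$ for a sufficiently small $\alpha_0$. Otherwise Proposition 3.2 applies, with $4|E_0|\le n$ and

$$W\ge\frac{n}{2^{21}k^5}. \tag{9}$$

Let $E_1,\dots,E_4$ be disjoint copies of $E_0-z$. Given matroids $M_1,\dots,M_4$ on $E_0$, place $M_i$ on $E_i+z$ and form

$$[M_1,M_2;M_3,M_4]=(M_1\oplus_zM_2)\oplus(M_3\oplus_zM_4),$$

adding loops to reach $n$ elements. Assign cost $g$ to $E_2\cup E_4$ and cost zero elsewhere. Write $\lambda=e^{-g/\tau}\le n^{-2}$.

The two hard instances will be

$$\mathcal M=[M^*,M;M,M^*],\qquad\mathcal M'=[M,M^*;M^*,M],$$

with $M$ supplied by the proposition. They are isomorphic by a map that preserves costs. Their common partition function is determined by $\lambda$, $Z_{\rm in}$, $Z_{\rm out}$, and the rank $|E_0|/2$ of $M$. It is therefore known before $M$ is chosen.

Give this number to the algorithm, and answer its first $T$ queries according to $[M_0,M_0;M_0,M_0]$. Let $\mathcal Q$ contain the intersections of these queries with the four sets $E_i$, regarded as subsets of $E_0-z$. Then $|\mathcal Q|\le4T\le2^k$. Choose $M$ for this family. By (8), all the recorded answers are correct for both $\mathcal M$ and $\mathcal M'$. The algorithm therefore returns the same matrix $\widehat C$ on both.

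In $M_1\oplus_zM_2$, the count $|B\cap E_2|$ takes two consecutive values. The larger occurs when $B_1$ contains $z$ and $B_2$ avoids it. Its odds are $\lambda W^2$ for $M^*\oplus_zM$ and $\lambda W^{-2}$ for $M\oplus_zM^*$. A Bernoulli variable with odds $o$ has variance $o/(1+o)^2$, and $\lambda W^2\le1$ by (7). The two variances thus satisfy

$$\sigma_+^2\ge\lambda W^2/4,\qquad\sigma_-^2\le\lambda W^{-2}.$$

Let $C,C'$ be the covariances of $\mathcal M,\mathcal M'$, and put $v=\mathbf 1_{E_2}$ and $u=\mathbf 1_{E_4}$. Then

$$v^\top Cv=u^\top C'u=\sigma_+^2,\qquad u^\top Cu=v^\top C'v=\sigma_-^2.$$

If $v^\top\widehat Cv\le u^\top\widehat Cu$, definition (1) gives $\kappa(\widehat C,C)\ge\sigma_+^2/\sigma_-^2$. Otherwise the same bound holds for $C'$. One distortion is at least $W^4/4$, and (9) completes the proof. □

The same argument applies directly to marginals.

**Corollary 3.3.** *There is an absolute constant $\alpha_1$ with the following property. Suppose $\delta=\alpha_1\log^5(nT)/n<1/2$. For every deterministic algorithm with at most $T$ rank queries, there are two matroids on the same $n$ elements, with equally many bases, on which its runs are identical. A marked element $z$, fixed in advance, lies in at most a $\delta$ fraction of the bases of one and in at least a $1-\delta$ fraction of the bases of the other.*

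*Proof.* Choose $k,m$ as above; for large $\alpha_1$, the assumption gives $m\ge1$. Answer the queries according to $M_0$, padded with loops, and choose $M$ for their intersections with $E_0-z$. The marginals of $z$ in $M$ and $M^*$ are $1/(1+W)$ and $W/(1+W)$. Pad both with loops and apply (9). □

### 3.1 Hiding the marginal of one element

We now prove Proposition 3.2. The construction has two levels. Small matroids simulate a hidden weight slightly above one on selected elements of a large matroid. These elements form blocks, each of which spans $z$ once it is slightly more than half full. No query fills a block to that level. The hidden weights, however, bring each block to the threshold with probability of order at least $1/k$.

*Proof of Proposition 3.2.* Put

$$\eta=\frac1{64k},\qquad d=4096k^3,\qquad b=\Big(\frac12+\eta\Big)d,\qquad r=md.$$

The number $b$ is an integer, and $\eta^2d=k$. Let $Y$ be a set of size $2r-1$. For each $y\in Y$, take a new set $E_y$ of size $2k-1$. Define

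$$E_0=\{z\}\cup\bigcup_{y\in Y}E_y,\qquad |E_0|\le4rk=2^{14}k^4m.$$

Our matroids are obtained from a rank-$r$ matroid $R$ on $Y+z$ by taking, for each $y\in Y$, the 2-sum with a rank-$k$ matroid $R_y$ on $E_y+y$. All have rank $r+(2r-1)(k-1)$. For $X\subseteq E_0$, write $X_y=X\cap E_y$. Repeated use of (8) gives

$$\mathrm{rk}(X)=\mathrm{rk}_R(\widehat X)+\sum_{y\in Y}\big(\mathrm{rk}_{R_y}(X_y+y)-1\big), \tag{10}$$

where $\widehat X$ consists of $X\cap\{z\}$ and all $y$ spanned by $X_y$ in $R_y$.

**The reference matroid.** For $M_0$, take $R=U_{r,2r}$ and every $R_y=U_{k,2k}$. A set $B$ is a basis exactly when every $|B\cap E_y|$ is $k-1$ or $k$ and

$$\#\{y:|B\cap E_y|=k\}+\mathbf 1\{z\in B\}=r.$$

Complementation preserves these conditions, so $M_0=M_0^*$. Half of the bases contain $z$.

Given $\mathcal Q$, close it under complementation in $E_0-z$. It now has at most $2^{k+1}$ members. For $X\in\mathcal Q$, the reference matroid gives $\widehat X=\{y:|X_y|\ge k\}$. Fix a subset $X'\subseteq\widehat X$ of size $\min\{|\widehat X|,r\}$.

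**The blocks.** Choose disjoint $d$-subsets $K_1,\dots,K_m$ of $Y$ uniformly at random. Each $|X'\cap K_j|$ is hypergeometric, with mean at most $dr/(2r-1)\le d/2+1$. Hoeffding's inequality for sampling without replacement [8] gives

$$\mathbb P(|X'\cap K_j|\ge b+1)\le e^{-2\eta^2d}=e^{-2k}.$$

Since $m2^{k+1}e^{-2k}<1$, we may fix blocks such that

$$|X'\cap K_j|\le b\qquad\text{for all }X\in\mathcal Q\text{ and all }j. \tag{11}$$

Let $K=\bigcup_jK_j$. Then $|K|=r$ and $|Y\setminus K|=r-1$.

Declare $I\subseteq Y+z$ independent in $R$ if

$$|I|\le r\qquad\text{and}\qquad\mathbf 1\{z\in I\}+\sum_{j=1}^m\big(|I\cap K_j|-b\big)_+\le1. \tag{12}$$

This is a truncation of a transversal matroid. Indeed, give each block $b$ private slots, give each element of $Y\setminus K$ one private slot, and let $K+z$ share one further slot. The matroid $R$ has rank $r$ and no loops. It has no coloops, because deleting any element leaves an independent set of size $r$.

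By (11), each $X'$ is independent in $R$, and so is $X'+z$ when $|X'|<r$. Thus $R$ and $U_{r,2r}$ have the same rank on $\widehat X$ and on $\widehat X+z$.

**The hidden weights.** Keep $R_y$ uniform for $y\notin K$. For $y\in K$, put

$$\Lambda=\binom{2k-1}{k-1}=\binom{2k-1}{k}\ge\frac{4^k}{4k},\qquad t=\Big\lceil\frac{\Lambda}{4k}\Big\rceil.$$

As in [7], label $E_y$ by the residues modulo $2k-1$ and group its $(k-1)$-subsets by their sums. Some class has at least $\Lambda/(2k)$ members, and no two of them differ by a single swap. For $k\ge13$, we have $2^k\ge32k^2$, and hence $2^{k+1}\le\Lambda/(4k)$. We can therefore choose a family $\mathcal F_y$ of exactly $t$ members of this class, none equal to $X_y$ for any $X\in\mathcal Q$.

Obtain $R_y$ from $U_{k,2k}$ by deleting the bases $F+y$ with $F\in\mathcal F_y$. Since no two deleted bases differ by one swap, the result is a sparse paving matroid. Its rank function differs from the uniform one only at the deleted bases. In particular, its ranks on $X_y$ and $X_y+y$ are unchanged for $X\in\mathcal Q$.

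Let $M$ be the 2-sum of $R$ with these matroids. By (10), $M$ and $M_0$ have the same rank on $X$ and $X+z$ for all $X\in\mathcal Q$. The identity

$$\mathrm{rk}_{M^*}(A)=|A|+\mathrm{rk}_M(E_0\setminus A)-\mathrm{rk}_M(E_0)$$

and closure under complementation give the same agreement between $M^*$ and $M_0^*=M_0$. This proves property 2.

**Counting bases.** Extend a basis $I$ of $R$ to a basis of $M$. There are $\Lambda-t$ choices in $E_y$ when $y\in K\setminus I$, and $\Lambda$ choices otherwise. The number of extensions is therefore a constant multiple of $\omega^{|I\cap K|}$, where

$$\omega=\frac{\Lambda}{\Lambda-t}\ge\Big(1-\frac1{4k}\Big)^{-1}.$$

Consequently, the numbers $Z_{\rm in}$ and $Z_{\rm out}$ of bases of $M$ containing and avoiding $z$ depend only on $k$ and $m$. It remains to bound their ratio.

A basis $I$ of $R$ containing $z$ has block counts $x_j=|I\cap K_j|\le b$. With $s=\sum_jx_j\le mb\le r-1$, it has $r-1-s$ elements in $Y\setminus K$. The total weight of the bases with these counts is

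$$\binom{r-1}{s}\prod_{j=1}^m\binom d{x_j}\omega^{x_j}. \tag{13}$$

If $x_j<b$, then $s+1\le mb$. Increasing $x_j$ by one then multiplies (13) by

$$\omega\,\frac{d-x_j}{x_j+1}\cdot\frac{r-1-s}{s+1}\ \ge\ \omega\Big(\frac{1-2\eta}{1+2\eta}\Big)^2\ \ge\ \omega(1-8\eta)\ \ge\ \Big(1-\frac1{8k}\Big)^{-1}.$$

Fix the other counts and sum this geometric bound over $x_j$. For each $j$, the profiles with $x_j=b$ account for at least $Z_{\rm in}/(8k)$ bases of $M$.

From such a profile, remove $z$, raise $x_j$ to $b+1$, and keep the count in $Y\setminus K$. By (12), the new profile describes bases of $R$ avoiding $z$. Its weight is the old weight multiplied by $\omega(d-b)/(b+1)\ge1/2$. The new profile determines both $j$ and the old profile, since exactly one block has count $b+1$. Hence

$$Z_{\rm out}\ge m\cdot\frac12\cdot\frac{Z_{\rm in}}{8k}.\qquad\square$$

## 4 Sampling with one additional exchange

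The empirical covariance can require exponentially many samples in $1/\tau$ [11, Proposition 2.2]. For matroids, a small modification removes this dependence. It also shows that Theorem 3.1 does not extend to randomized algorithms.

Draw a basis from $p_\tau$ and a uniform pair in $E^2$. If the pair is an exchange of that basis, perform it. The result has law $\phi(B)p_\tau(B)$, where

$$\phi(B)=1+\frac1{n^2}\sum_{(e,f)\text{ exchange of }B}\Big(\frac{w_f}{w_e}-1\Big).$$

This factor can be evaluated with at most $n^2/4$ queries. For two independent results $B',B''$, put

$$\Xi=\frac{(\mathbf 1_{B'}-\mathbf 1_{B''})(\mathbf 1_{B'}-\mathbf 1_{B''})^\top}{2\,\phi(B')\,\phi(B'')}.$$

**Proposition 4.1.** *Let $0<\varepsilon,\delta<1$, and let $\widehat C$ be the average of $N\ge144\,n^6\ell^2\varepsilon^{-2}\ln(2n/\delta)$ independent copies of $\Xi$. For every matroid, all costs, and every $\tau>0$, with probability at least $1-\delta$,*

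$$(1-\varepsilon)C_\tau\preceq\widehat C\preceq(1+\varepsilon)C_\tau.$$

*Proof.* The pairwise formula for covariance gives $\mathbb E\Xi=C_\tau$. A basis has at most $n^2/4$ exchanges. Thus $\phi(B)\ge3/4$, and every exchange of $B$ has gain at most $n^2\phi(B)$.

Let $u=\mathbf 1_B-\mathbf 1_{B_0}\ne0$. Take the largest $\gamma$ with $P_\gamma u\ne0$, and put $x=e^{-\gamma/\tau}$. The space $V_{<\gamma}$ consists of the vectors that sum to zero on every component of the graph of exchanges with $q_h>x$. Since $u\notin V_{<\gamma}$ and its total sum is zero, some component $A$ has $D_A(B)>0$. Also $q(A)\le x$. Lemma 2.2(a) now gives $1/x\le n^2\phi(B)$. With the inverse taken on the range of $S_\tau$,

$$u^\top S_\tau^{-1}u\le\|u\|^2/x\le n^3\phi(B).$$

Applying this to $B'$ and $B''$, and then using Theorem 2.1, yields

$$0\preceq\Xi\preceq n^3\Big(\frac1{\phi(B')}+\frac1{\phi(B'')}\Big)S_\tau\preceq3n^3S_\tau\preceq48\,n^6\ell^2\,C_\tau.$$

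After whitening on the range of $C_\tau$, the matrix Chernoff inequality [13, Corollary 5.2] bounds the failure probability by $2n\exp(-N\varepsilon^2/(144n^6\ell^2))$. □

Exact samples are not needed. Started at $B_0$, the basis exchange walk is within total variation distance $\xi$ of $p_\tau$ after $n\ln(1/(\xi\,p_\tau(B_0)))$ steps [1, Theorem 1.1]. Each step uses at most $n$ queries, and $p_\tau(B_0)\ge2^{-n}$. Taking $\xi=\delta/(2N)$ gives failure probability at most $2\delta$. The total number of queries is polynomial in $n$, $1/\varepsilon$, and $\log(1/\delta)$, independently of the costs and the temperature.

## 5 Discussion

For general matroids under oracle access, the energy scales already give the best deterministic distortion, up to logarithmic factors. Exchange weights, truncations at fixed distance, and exact probabilities of selected bases can help on particular inputs, but they cannot lower the worst-case exponent below four.

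The hard instances have many minimum-cost bases and large total exchange activity. They are consistent with the convergence proved in [11] at a unique optimum. They also use unqueried bases that are deleted after the algorithm is fixed. The argument gives no lower bound for graphs or matrices supplied explicitly.

The optimal exponent remains open when all costs are equal. Comparing $[M,M;M^*,M]$ with $[M^*,M;M,M]$ in the proof of Theorem 3.1 gives distortion at least $W^2/4$. In the other direction, log-concavity of the basis polynomial gives $C_\tau\preceq I$ [2]. With equal costs, $S_\tau$ is the projection onto the range of $C_\tau$, so the first inequality in (4) gives distortion at most $16n^3\ell^2$. The exponent therefore lies between two and three. We have not optimized the logarithmic factors or the sample size in Proposition 4.1.

## A Proof of the upper comparison

For $v\in\mathbb R^E$, write $X_v=v^\top(\mathbf 1_B-\mathbf 1_{B_0})$. We bound $\mathbb EX_v^2$, which is at least $v^\top C_\tau v$.

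First suppose that $v$ is constant on the components of $G_x$. Each of its level sets $A$ then has $q(A)\le x$, and

$$X_v=\int_0^\infty\big(D_{\{v>t\}}-D_{\{v<-t\}}\big)\,dt. \tag{14}$$

Let $y_1\ge\dots\ge y_n$ be the absolute values of the entries of $v$. Minkowski's inequality and Lemma 2.3 give

$$\begin{aligned}(\mathbb EX_v^2)^{1/2}&\le\sqrt{300nx}\int_0^\infty\sqrt{\#\{e:|v_e|>t\}}\;dt\\&=\sqrt{300nx}\,\sum_iy_i\big(\sqrt i-\sqrt{i-1}\big)\le\sqrt{300nx\ell}\;\|v\|.\end{aligned} \tag{15}$$

The last step uses $\sqrt i-\sqrt{i-1}\le i^{-1/2}$ and Cauchy–Schwarz. Since each $D_A$ is an integer, $|D_A|\le D_A^2$. Thus (14) also gives

$$\mathbb E|X_v|\le150\,nx\,\|v\|_1\le150\,n^{3/2}x\,\|v\|. \tag{16}$$

In addition, $|X_v|\le\sqrt n\,\|v\|$ for every basis.

For general $v$ and integers $j\ge0$, put

$$v^{(j)}=(\Pi_{2^{1-j}}-\Pi_{2^{-j}})v,\qquad a_j=2^{-j/2}\|v^{(j)}\|,\qquad X_j=X_{v^{(j)}}.$$

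Here $\Pi_2=I$. The vectors $v^{(j)}$ are orthogonal, only finitely many are nonzero, and (3) gives

$$\sum_ja_j^2\le v^\top S_\tau v.$$

The remainder $v-\sum_jv^{(j)}$ is constant on the components of the full exchange graph. Its level sets have $q(A)=0$, so it contributes nothing by Lemma 2.3. Hence $X_v=\sum_jX_j$.

The vector $v^{(j)}$ is constant on the components of $G_{2^{1-j}}$. By (15), $\mathbb EX_j^2\le600\,n\ell\,a_j^2$. For $i<j$, (16) and the pointwise bound on $X_i$ give

$$|\mathbb EX_iX_j|\le\sqrt n\,\|v^{(i)}\|\cdot300\,n^{3/2}2^{-j}\|v^{(j)}\|=300\,n^2\,2^{-(j-i)/2}a_ia_j.$$

Combining this with Cauchy–Schwarz, for all $i,j$,

$$|\mathbb EX_iX_j|\le600\,n\ell\,\min\{1,\ n2^{-|i-j|/2}\}\,a_ia_j.$$

For fixed $i$, the minima sum over $j$ to at most $4\log_2n+8\le6\ell$. Using $a_ia_j\le(a_i^2+a_j^2)/2$, we obtain

$$\mathbb EX_v^2\le3600\,n\ell^2\sum_ja_j^2\le3600\,n\ell^2\;v^\top S_\tau v.$$

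This is the second inequality in (4). □
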